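\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{{\sf T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sspan}{span}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{theo}[defn]{Theorem}
\newtheorem{corol}[defn]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[defn]{Remark}
\newtheorem{exmp}[defn]{Example}

\title{On the attainable minimal ranks of matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With an $m\times n$ matrix polynomial having $d$ coefficients, Goulart and Comon associate minimal ranks $r_1\ge\dots\ge r_d$. These are the smallest block ranks in a decomposition of the corresponding tensor into $d$ matrix-vector products with independent vectors. We study which tuples occur when the coefficients are linearly independent. Over an algebraically closed field, we find the exact maximum of $r_k$ for all $m$, $n$, $d$ and $k$. The case $k=1$ is the dimension bound of Gerstenhaber and Meshulam, and the case $k=d$ is the classical bound for spaces of matrices with rank bounded below. We then treat all the ranks jointly, over any infinite field and for $r_1\le m\le n$. We give an explicit quantity $\Phi$ such that a tuple occurs if $mn-d\ge\Phi$, and does not occur if $mn-d<\Phi/9$. For illustration, we find the exact bound for $r_2$ over the reals, which differs from the complex one, and we list the tuples that occur for complex quadratic polynomials.
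\end{abstract}

\section{Introduction}

An $m\times n$ matrix polynomial over a field $\F$,
\[
 P(\lambda)=\sum_{k=1}^d\lambda^{k-1}A_k,
\]
can often be simplified by recombining its coefficients with an invertible $d\times d$ matrix. Goulart and Comon \cite{GC} showed that one such transformation makes all the ranks of the coefficients as small as possible at once. The resulting numbers $r_1\ge\dots\ge r_d$ are the \emph{minimal ranks} of $P$. In tensor language, they are the smallest ranks of the blocks $B_k$ in a block-term decomposition \cite{DL}
\[
 \sum_{k=1}^d A_k\otimes e_k=\sum_{k=1}^d B_k\otimes z_k,
\]
where $e_1,\dots,e_d$ is the canonical basis of $\F^d$ and $z_1,\dots,z_d$ is any basis.

Minimal ranks arrange the polynomials of a given format in a hierarchy. For pencils ($d=2$), it is described in \cite{GC} by means of the Kronecker canonical form. Not all its levels are occupied: a real $n\times n$ pencil with minimal ranks $(n,n)$ exists only for even $n$. The same paper suggests considering the hierarchy in higher degree, where no such canonical form is available. Our purpose is to find how high it reaches and which levels are occupied. Zero minimal ranks only record linear dependences among the coefficients, so we consider independent coefficients. We put
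\[
 c\triangleq mn-d.
\]

Two classical results answer parts of this question over an algebraically closed field. First, a space of matrices whose nonzero elements all have rank greater than $t<\min\{m,n\}$ has dimension at most $(m-t)(n-t)$, and this is sharp; see Roth \cite{Roth}. This gives the largest possible value of $r_d$. Second, an affine space of matrices of rank at least $r$ has codimension at least $r(r+1)/2$, which gives the largest possible value of $r_1$. For $r=m=n$, this is Gerstenhaber's bound for spaces of nilpotent matrices \cite{Ger}. The general case is due to Meshulam \cite{Mes}, and it holds over all fields \cite{dSP}.

In this paper, we prove the following.
\begin{enumerate}
\item Over an algebraically closed field, we determine the largest possible value of $r_k$ for every $m$, $n$, $d$ and $k$ (Theorem~\ref{theo:exact}). For instance, let $j$ be the least positive integer with $j(j+1)/2\ge k$, and let $t\ge1$ and $m,n\ge t+j$. Then $r_k>t$ can occur if and only if
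\[
 c\ \ge\ t(t+1)/2+tj.
\]
\item Over any infinite field, and for $r_1\le m\le n$, we determine within a factor of $9$ the codimension $c$ that an entire tuple requires (Theorem~\ref{theo:tuple}). Let $\nu_t$ be the number of components exceeding $t$, and set
\begin{equation}\label{Phi}
 \Phi\triangleq\sum_{k=1}^d\frac{r_k-1}{m-r_k+1}+2\sum_{t\ge1}\sqrt{\nu_t}+3(r_1-1)^2 .
\end{equation}
The tuple occurs if $c\ge\Phi$, and it does not occur if $c<\Phi/9$. This does not follow from the first result, since the sharp bounds for the individual ranks can all be too weak by an unbounded factor.
\end{enumerate}
We do not obtain an exact criterion for arbitrary tuples. Section~\ref{sec:quadratic} shows that one would have to involve parity conditions, already for $d=3$ over $\mathbb{C}$.

Several of our tools come from earlier work. Placing Reed--Solomon codes on the diagonals of a matrix is Roth's construction \cite{Roth}. Spaces supported on Ferrers diagrams were studied by Etzion and Silberstein \cite{ES}, and over algebraically closed fields by Gorla and Ravagnani \cite{GR}. The diagonal count in Lemma~\ref{lem:dim} appears in the rook-theoretic work of Gruica and Ravagnani \cite{GruR}. Lemma~\ref{lem:compl} is an elementary case of the theory of bigeneric initial ideals \cite{ACD}. Lemma~\ref{lem:kraft} is a linear form of the bound for priority encoding of Albanese et al.~\cite{PET}; see \cite{SK} for priority encoding in the rank metric. We prove the versions we need. The step that yields the exact bound is to pass to a Ferrers diagram which is \emph{complementary} to the span of the low-rank matrices.

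The numbers $\nu_t$ are also known in operator theory, as reflexivity defects \cite{Delai,BK}. For $t=1$ and large matrices, our first result reads $\nu_1\le c(c-1)/2$. We recall this special case from that literature and do not claim it. To our knowledge, the exact bound for general $t$, $k$, $m$, $n$ and the criterion based on \eqref{Phi} are new.

\section{Attainable minimal ranks}

Throughout, $\F$ is an infinite field and $x_+\triangleq\max\{x,0\}$.

\subsection{Definitions and basic results}

For a subspace $\cL\subseteq\F^{m\times n}$ and an integer $t\ge0$, we write
\[
 \cL_t\triangleq\sspan\{A\in\cL \mid \rank A\le t\},\qquad \nu_t(\cL)\triangleq\dim\cL-\dim\cL_t .
\]
Take $\cL=\sspan\{A_1,\dots,A_d\}$. The invertible recombinations of $(A_1,\dots,A_d)$ are exactly the $d$-tuples that span $\cL$. Each has at least $\nu_t(\cL)$ members outside $\cL_t$, and these have rank greater than $t$. Conversely, build bases of $\cL_1\subseteq\cL_2\subseteq\cdots$ in turn, adding matrices of rank $t$ at step $t$, and complete the list with zero matrices. For every $t$, this tuple has exactly $\nu_t(\cL)$ members of rank greater than $t$. We thus recover the minimal ranks of \cite{GC} in the following form.

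\begin{lem}\label{lem:nu}
For every $t\ge0$, exactly $\nu_t(\cL)$ minimal ranks of $P$ exceed $t$. That is, $r_k>t$ if and only if $k\le\nu_t(\cL)$.
\end{lem}

As in \cite{GC}, for $s_1\ge\dots\ge s_d$ we denote by $\cB_{s_1,\dots,s_d}$ the set of polynomials with $r_k\le s_k$ for all $k$.

\begin{defn}
A tuple $r_1\ge\dots\ge r_d\ge1$ is \emph{attainable} in size $m\times n$ if it is the tuple of minimal ranks of some $m\times n$ polynomial over $\F$.
\end{defn}

The space $\cL$ of such a polynomial has dimension $d$ and codimension $c$. We shall work with this space directly. Multiplying it on the left and on the right by invertible matrices, which we call a change of bases, does not affect the numbers $\nu_t$.

A \emph{cell} is a position $(a,b)$ in an $m\times n$ matrix. For a set $G$ of cells, $\F^G$ is the space of matrices that vanish outside $G$. For $1\le i\le m+n-1$, the $i$th \emph{antidiagonal} and its length are
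\[
 \Delta_i\triangleq\{(a,b)\mid a+b-1=i\},\qquad \ell_i\triangleq|\Delta_i|=\min\{i,\,m,\,n,\,m+n-i\}.
\]
For $t<\min\{m,n\}$, the positive numbers among the $\ell_i-t$ are the lengths of the antidiagonals of an $(m-t)\times(n-t)$ matrix. Hence
\begin{equation}\label{area}
 \sum_i(\ell_i-t)_+=(m-t)(n-t).
\end{equation}

\subsection{A template for polynomials with prescribed minimal ranks}\label{sec:template}

A \emph{piece} is a subset $D$ of one antidiagonal, together with an integer $t\ge0$ called its \emph{level}. We say that the piece \emph{holds} $(|D|-t)_+$ copies of the number $t+1$, and that it \emph{wastes} $\min\{|D|,t\}$ cells.

\begin{prop}\label{prop:template}
Let $D_1,\dots,D_p$ be disjoint pieces with levels $t_1\ge\dots\ge t_p$, lying on antidiagonals with indices $i_1\le\dots\le i_p$. Then the tuple of all the numbers they hold is attainable.
\end{prop}

\begin{proof}
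Put $h_j=(|D_j|-t_j)_+$, and label the cells of $D_j$ by distinct elements of $\F$. Let $\mathcal{C}_j\subseteq\F^{D_j}$ consist of the evaluations at these labels of the polynomials of degree less than $h_j$. This space has dimension $h_j$, and its nonzero elements have at least $t_j+1$ nonzero entries. The Lagrange polynomials for $h_j$ of the labels give a basis whose elements have exactly $t_j+1$ nonzero entries, and thus rank $t_j+1$.

Let $\cL=\mathcal{C}_1\oplus\dots\oplus\mathcal{C}_p$. Take a nonzero $A\in\cL$, and let $j$ be the index of its first nonzero component. Then $A$ vanishes on all antidiagonals before $\Delta_{i_j}$ and has at least $t_j+1$ nonzero entries on $\Delta_{i_j}$. The rows and columns of these entries form a nonsingular anti-triangular submatrix, so $\rank A>t_j$. As the levels are nonincreasing, it follows that $\cL_t$ is the sum of the $\mathcal{C}_j$ with $t_j<t$. Lemma~\ref{lem:nu} concludes the proof.
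\end{proof}

\begin{exmp}
Over $\mathbb{R}$ or $\mathbb{C}$, the spaces of matrices
\[
 \begin{pmatrix}0&0&x_1\\0&x_1&x_2\\x_1&x_2&x_3\end{pmatrix}
 \qquad\text{and}\qquad
 \begin{pmatrix}0&x_1&x_2\\x_1&x_2+x_3&x_4\\x_2+2x_3&x_4&x_5\end{pmatrix}
\]
have minimal ranks $(3,2,1)$ and $(2,2,2,2,1)$, respectively.
\end{exmp}

To realize a given tuple, we use the following \emph{packing procedure}. At each step, let $t+1$ be the largest value that remains to be placed, and let $h$ be the number of its remaining copies. Take the first antidiagonal that has unused cells, say $f$ of them. Cut from these a piece of level $t$ with $\min\{f,h+t\}$ cells.

The procedure succeeds if all components get placed, and the tuple is then attainable by Proposition~\ref{prop:template}. It fails if the cells run out first. Note that a piece which leaves unused cells on its antidiagonal places all the remaining copies of its value.

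\subsection{Complements supported on Ferrers diagrams}

A set $G$ of cells is a \emph{Ferrers diagram} if, with each cell $(a,b)$, it contains all cells $(a',b')$ with $a'\le a$ and $b'\le b$. For subspaces $\cW\subseteq\F^{m\times n}$ and $X\subseteq\F^m$, let $f_\cW(X)$ be the dimension of the image of $X\otimes\F^n$ in $\F^{m\times n}/\cW$. The image of $u\otimes\F^n$ in a quotient can only lose dimension in a further quotient. Therefore
\begin{equation}\label{submod}
 f_\cW(X'+\F u)-f_\cW(X')\le f_\cW(X+\F u)-f_\cW(X)\qquad\text{if } X\subseteq X'.
\end{equation}
Given a basis $u_1,\dots,u_m$ of $\F^m$, write $X_a=\sspan\{u_1,\dots,u_a\}$. We call the basis \emph{greedy} for $\cW$ if each $u_a$ maximizes $f_\cW(X_{a-1}+\F u)$ over $u\notin X_{a-1}$. By \eqref{submod}, the increments
\[
 w_a\triangleq f_\cW(X_a)-f_\cW(X_{a-1})
\]
of a greedy basis satisfy $n\ge w_1\ge\dots\ge w_m\ge0$. Their sum is the codimension of $\cW$.

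\begin{lem}\label{lem:compl}
After a change of bases, every subspace $\cW$ satisfies $\cW\oplus\F^G=\F^{m\times n}$ for some Ferrers diagram $G$.
\end{lem}

\begin{proof}
Take a greedy basis for $\cW$. The map sending $v$ to $u_a\otimes v$ modulo $\cW+X_{a-1}\otimes\F^n$ has rank $w_a$. Choose a basis $v_1,\dots,v_n$ of $\F^n$ such that, for every $a$, the vectors $v_1,\dots,v_{w_a}$ have independent images under this map. This requires finitely many nonzero polynomials not to vanish, which is possible because $\F$ is infinite. The matrices $u_a\otimes v_b$ with $b\le w_a$ then form a basis modulo $\cW$, and $\{(a,b)\mid b\le w_a\}$ is a Ferrers diagram.
\end{proof}

\begin{corol}\label{cor:G}
Let $\cL$ have codimension $c$, and let $t\ge1$. After a change of bases, there is a Ferrers diagram $G$ with the following properties.
\begin{enumerate}[(i)]
\item $|G|=c+\nu_t(\cL)$.
\item No nonzero matrix in $\cL\cap\F^G$ has rank at most $t$.
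\item For $0\le a\le t$, the set $H_a$ of cells of $G$ lying in the first $a$ rows or in the first $t-a$ columns has at most $c$ elements.
\item If $\nu_t(\cL)\ge1$, then $G$ contains all $(t+1)(t+2)/2$ positions $(a,b)$ with $a+b\le t+2$, and $c\ge t(t+3)/2$.
\end{enumerate}
\end{corol}

\begin{proof}
Apply Lemma~\ref{lem:compl} to $\cW=\cL_t$. This gives (i), and also (ii), since a matrix of $\cL$ of rank at most $t$ lies in $\cL_t$. All matrices of $\F^{H_a}$ have rank at most $t$, so $\F^{H_a}\cap\cL=\{0\}$, which proves (iii). If $\nu_t(\cL)\ge1$, then $G\setminus H_a$ is nonempty for each $a$, and so it contains $(a+1,t-a+1)$. Hence $G$ contains the positions listed in (iv). All but one of them lie in $H_t$, which gives the bound on $c$.
\end{proof}

The inequality in (iv) is Meshulam's bound. To go further, we need to know how many matrices of low rank a Ferrers diagram supports.

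\begin{lem}\label{lem:dim}
Let $G$ be a Ferrers diagram, and let $g_i=|G\cap\Delta_i|$.
\begin{enumerate}[(i)]
\item For $i\ge2$, we have $g_{i-1}\ge\min\{g_i,i-1\}$.
\item If $\F$ is algebraically closed, the variety $\{A\in\F^G\mid\rank A\le t\}$ has dimension at least $\sum_i\min\{t,g_i\}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) If $G$ contains $(a,i+1-a)$ for all $a=1,\dots,i$, then $g_{i-1}=i-1$. Otherwise, let $a_0$ be a value for which it does not. Move the cells of $G\cap\Delta_i$ with $a<a_0$ one step left, and those with $a>a_0$ one step up. This is an injection into $G\cap\Delta_{i-1}$.

(ii) We use induction on $t$. The claim is trivial if $t=0$ or $G$ is empty. Otherwise, choose $(a,b)\in G$ with $p=a+b-1$ maximal. Then $G$ contains the $a\times b$ rectangle $R$, and it contains no cell $(a',b')\neq(a,b)$ with $a'\ge a$ and $b'\ge b$. Deleting row $a$ and column $b$ gives a Ferrers diagram $G'$, with antidiagonal counts $g'_i$; we set $g'_0=0$.

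The deletion lowers the antidiagonal index of every cell of $G\setminus R$ by one. It turns $R$ into an $(a-1)\times(b-1)$ rectangle. For $0\le i<p$, this rectangle has one cell fewer on antidiagonal $i$ than $R$ has on antidiagonal $i+1$. Consequently, $g'_i=g_{i+1}-1$ for $0\le i<p$, and $g'_i=0$ for $i\ge p$.

Now consider the matrices
\[
 A=xy^\T+A'.
\]
Here $x$ is supported on the first $a$ coordinates with $x_a=1$, and $y$ is supported on the first $b$ coordinates with $y_b\ne0$. The matrix $A'\in\F^G$ vanishes in row $a$ and column $b$, and has rank at most $t-1$. Every such $A$ lies in $\F^G$ and has rank at most $t$. Its row $a$ and column $b$ determine $y$ and $x$, so the parametrization is injective. The pair $(x,y)$ depends on $p$ parameters. By induction, the dimension is at least
\[
 p+\sum_i\min\{t-1,g'_i\}=\sum_{i=1}^p\min\{t,g_i\}.\qedhere
\]
\end{proof}

\section{Large minimal ranks limit the number of independent coefficients}

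\subsection{The exact bound over an algebraically closed field}

Let $1\le t<\min\{m,n\}$ and $1\le k\le(m-t)(n-t)$. In view of \eqref{area}, we can define
\begin{equation}\label{gamma}
 q(t,k)\triangleq\min\Big\{q\ \Big|\ \sum_{i=1}^q(\ell_i-t)_+\ge k\Big\},
 \qquad
 \gamma(t,k)\triangleq t\,q(t,k)-\frac{t(t-1)}2 .
\end{equation}
For $q=q(t,k)$ we have $\ell_q>t$. Hence $q>t$, and $\min\{t,\ell_i\}=\min\{t,i\}$ for all $i\le q$. It follows that
\begin{equation}\label{gamma2}
 \gamma(t,k)=\sum_{i=1}^{q}\min\{t,i\}=\sum_{i=1}^{q}\min\{t,\ell_i\}.
\end{equation}
Thus $\gamma(t,k)$ is the number of cells that the packing procedure wastes when it places $k$ copies of $t+1$. The main result of this section says that no polynomial does better.

\begin{theo}\label{theo:exact}
Let $\F$ be algebraically closed, $1\le t<\min\{m,n\}$ and $1\le k\le d\le mn$. The following are equivalent.
\begin{enumerate}[(i)]
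\item Some $m\times n$ polynomial with $d$ linearly independent coefficients has $r_k>t$.
\item $k\le(m-t)(n-t)$ and $d\le mn-\gamma(t,k)$.
\item The tuple with $k$ components equal to $t+1$ and $d-k$ components equal to $1$ is attainable.
\end{enumerate}
\end{theo}

\begin{proof}
Clearly, (iii) implies (i).

Assume (ii), and apply the packing procedure to the tuple in (iii). Its pieces of level $t$ cover $\Delta_1,\dots,\Delta_{q-1}$ and all or part of $\Delta_q$, where $q=q(t,k)$. By \eqref{gamma2}, they use $k+\gamma(t,k)$ cells. At least $d-k$ cells remain, and pieces of level $0$ waste nothing. So the procedure succeeds, and (iii) holds.

Finally, assume (i), so that $\nu_t\ge k$. Take $G$ as in Corollary~\ref{cor:G}, and put $g_i=|G\cap\Delta_i|$. The matrices of rank at most $t$ in $\F^G$ form a closed cone, which meets $\cL$ only at $0$. Every irreducible component of this cone contains $0$, and $\cL$ has codimension $c$. By the affine dimension theorem \cite[Proposition~I.7.1]{Hart}, the cone has dimension at most $c$. Lemma~\ref{lem:dim}(ii) now gives
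\begin{equation}\label{key}
 c\ge\sum_i\min\{t,g_i\},
 \qquad\text{and so}\qquad
 k\le\nu_t=|G|-c\le\sum_i(g_i-t)_+ .
\end{equation}
In particular, there is a last index $p$ with $g_p>t$. Since $g_i\le\ell_i$, we get $k\le\sum_{i\le p}(\ell_i-t)_+$. Therefore $k\le(m-t)(n-t)$ and $p\ge q(t,k)$.

Applying Lemma~\ref{lem:dim}(i) downwards from $p$ shows that $g_i\ge\min\{t,i\}$ for all $i\le p$. The first inequality in \eqref{key} and \eqref{gamma2} then yield
\[
 c\ge\sum_{i=1}^p\min\{t,i\}\ge\gamma(t,k).\qedhere
\]
\end{proof}

For $k=1$ we have $q=t+1$ and $\gamma=t(t+3)/2$, which is Meshulam's bound. For $k=d$, the second condition in (ii) follows from the first, because the packing uses $k+\gamma(t,k)\le mn$ cells. This leaves the classical condition $d\le(m-t)(n-t)$. With $j$ as in the introduction and $m,n\ge t+j$, we have $q=t+j$, which gives the formula stated there. Table~\ref{tab} lists some values.

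\begin{table}[ht]
\centering
\def\arraystretch{1.2}
\begin{tabular}{c|c|ccccccccc}
\hline
$m\times n$ & condition & $k=1$&2&3&4&5&6&7&8&9\\
\hline
$3\times3$ & $r_k\ge2$ & 7&6&6&5&--&--&--&--&--\\
           & $r_k=3$   & 4&--&--&--&--&--&--&--&--\\
\hline
$3\times4$ & $r_k\ge2$ & 10&9&9&8&8&7&--&--&--\\
           & $r_k=3$   & 7&5&--&--&--&--&--&--&--\\
\hline
$4\times4$ & $r_k\ge2$ & 14&13&13&12&12&12&11&11&10\\
           & $r_k\ge3$ & 11&9&9&7&--&--&--&--&--\\
           & $r_k=4$   & 7&--&--&--&--&--&--&--&--\\
\hline
\end{tabular}
\caption{The largest number $d$ of independent coefficients compatible with a condition on $r_k$, over an algebraically closed field. A dash means that the condition never holds.}
\label{tab}
\end{table}

The theorem identifies the smallest block structure that fits every tensor with independent slices.

\begin{corol}
Let $\F$ be algebraically closed and $d\le mn$. Let $R_k-1$ be the largest $t$ satisfying condition (ii) of Theorem~\ref{theo:exact}, with $R_k=1$ if there is none. Then $\cB_{s_1,\dots,s_d}$ contains all $m\times n$ polynomials with $d$ independent coefficients if and only if $s_k\ge R_k$ for every $k$.
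\end{corol}

\begin{rem}
Let $\mathcal{S}\subseteq\F^{m\times n}$ have dimension $c$, and let $\cL=\mathcal{S}^\perp$ under the trace pairing. The $t$-reflexive closure of $\mathcal{S}$ is $(\cL_t)^\perp$, so the $t$-reflexivity defect of $\mathcal{S}$ is $\nu_t(\cL)$. Since $\ell_i\le i$, Theorem~\ref{theo:exact} shows that over an algebraically closed field this defect is at most $j(j+1)/2$, where $j=\lfloor c/t-(t+1)/2\rfloor_+$. This value is reached when $m$ and $n$ are large enough.
\end{rem}

\subsection{Two large minimal ranks over the real field}

The real pencils with minimal ranks $(n,n)$ studied in \cite{GC} show that Theorem~\ref{theo:exact} fails over $\mathbb{R}$. For $k=2$, we can say exactly by how much.

\begin{prop}
Let $2\le r\le m\le n$, excluding the case where $r=m=n$ is odd, and let $d\ge2$. A real $m\times n$ polynomial with $d$ independent coefficients and $r_2\ge r$ exists if and only if
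\begin{equation}\label{real}
 c\ge r(r+1)/2+\lceil r/2\rceil-2 .
\end{equation}
\end{prop}

\begin{proof}
Suppose that $r_2\ge r$, and apply Corollary~\ref{cor:G} with $t=r-1$. Each set $G\setminus H_a$ has at least two cells. It therefore contains the cell $(a+1,r-a)$ of $\Delta_r$ and at least one of its two neighbours $(a+2,r-a)$ and $(a+1,r-a+1)$. A cell of $\Delta_{r+1}$ is a neighbour of at most two cells of $\Delta_r$, so $g=|G\cap\Delta_{r+1}|\ge\lceil r/2\rceil$.

The diagram $G$ has $r(r+1)/2+g$ cells on the first $r+1$ antidiagonals. The set $H_a$ contains them all, except $(a+1,r-a)$ and those of its two neighbours that lie in $G$. If $g>\lceil r/2\rceil$, then $|H_a|\le c$ gives \eqref{real}. If $g=\lceil r/2\rceil<r+1$, then for some $a$ only one neighbour lies in $G$, and this $a$ gives \eqref{real}.

Conversely, let $r$ be even, and divide the upper left $r\times r$ corner into $2\times2$ blocks. Put the same matrix $\left(\begin{smallmatrix}x&y\\-y&x\end{smallmatrix}\right)$ in every block of the block antidiagonal, and put zeros in the blocks above it. Leave all other cells of the $m\times n$ matrix free. This constrains $r(r+2)/2$ cells. For odd $r$ we have $n\ge r+1$, and we use the corner for $r+1$ with its first row deleted. This constrains $(r+1)^2/2$ cells.

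In both cases, the codimension equals the right-hand side of \eqref{real}. Every matrix with $(x,y)\neq0$ has rank at least $r$, so $\nu_{r-1}\ge2$. Smaller values of $d$ are obtained by setting free cells to zero.
\end{proof}

Whenever it is defined, the complex threshold is $\gamma(r-1,2)=r(r+1)/2+r-2$. The real field thus allows exactly $\lfloor r/2\rfloor$ more coefficients.

\subsection{Classification for complex quadratic polynomials}\label{sec:quadratic}

For $d=3$, all attainable tuples can be listed. The only delicate case concerns nilpotent spaces of constant rank, which were studied by Causa, Re and Teodorescu \cite{CRT}. We include a proof for that case, without claiming it as new.

\begin{prop}\label{prop:quadratic}
Let $\F=\mathbb{C}$ and $2\le m\le n$. A tuple with $m\ge r_1\ge r_2\ge r_3\ge1$ fails to be attainable exactly in the following cases:
\begin{enumerate}[(i)]
\item $n=m$ and $r_2=m$;
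\item $n=m+1$ and $r_3=m$;
\item $n=m$ is even and the tuple is $(m,m-1,m-1)$.
\end{enumerate}
\end{prop}

\begin{proof}
Cases (i) and (ii) are ruled out by Theorem~\ref{theo:exact} with $t=m-1$. Set aside these cases and the tuple $(m,m-1,m-1)$ with $n=m$. Every other tuple is obtained from Proposition~\ref{prop:template}, with pieces of sizes $r_k$ and levels $r_k-1$. We place them on $\Delta_{m-1},\Delta_m,\Delta_{m+1}$ if $r_1<m$, and on $\Delta_m,\Delta_{m+1},\Delta_{m+2}$ if $r_1=m$.

Suppose now that $n=m$ and that $\cL$ has minimal ranks $(m,m-1,m-1)$. Then $\mathcal{N}=\cL_{m-1}$ is a plane, and all matrices in $\cL\setminus\mathcal{N}$ are invertible. After a change of bases, one of them is the identity $E$. Since $E+A$ is invertible for all $A\in\mathcal{N}$, the matrices in $\mathcal{N}$ are nilpotent, and the nonzero ones have rank $m-1$. Conversely, any plane with these two properties spans, with $E$, a space with minimal ranks $(m,m-1,m-1)$. It remains to see when such a plane exists.

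If it does, each nonzero $A\in\mathcal{N}$ has a single Jordan block. The kernels of the powers $A^j$ then form subbundles $\mathcal{K}_j$ of rank $j$ of the trivial bundle on the projective line $\mathbb{P}(\mathcal{N})$. Multiplication by $A$ induces isomorphisms $\mathcal{K}_{j+1}/\mathcal{K}_j\simeq(\mathcal{K}_j/\mathcal{K}_{j-1})\otimes\mathcal{O}(1)$ for $1\le j<m$. The degrees of the $m$ quotients are therefore consecutive integers with sum zero, so $m$ is odd.

Let then $m=2h+1$. Define a linear form $\varphi$ on $\mathbb{C}[z]/(z^m)$ which vanishes on odd powers and has $\varphi(z^{2j})=\mu_j$ for $0\le j\le h$. Consider the Gram matrix of $(f,g)\mapsto\varphi(fg)$ in the monomial basis. Separating even and odd powers splits each leading principal minor into at most two Hankel determinants. Each of these has one of $\mu_0,\dots,\mu_h$ along its main antidiagonal and nowhere else, so it is a nonzero polynomial in $\mu$.

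For generic $\mu$, there is thus an orthogonal basis $p_0,\dots,p_{m-1}$, where $p_i$ is monic of degree $i$, has the parity of $i$, and satisfies $\varphi(p_i^2)\ne0$. Multiplication by $z$ is nilpotent and self-adjoint. In this basis it is tridiagonal with zero diagonal, and its off-diagonal entries $1$ and $\varphi(p_i^2)/\varphi(p_{i-1}^2)$ are nonzero. Write it as $X+Y$, with $X$ its upper part and $Y$ its lower part. For $xy\neq0$, the matrix $xX+yY$ is diagonally similar to $\sqrt{xy}\,(X+Y)$, and for $xy=0$ it is strictly triangular. So it is always nilpotent. It has rank $m-1$ when $(x,y)\ne0$, because one of its two off-diagonals has no zero entry.
\end{proof}

\section{Constraints on the whole tuple of minimal ranks}

We return to an arbitrary infinite field. For a tuple with $m\ge r_1\ge\dots\ge r_d\ge1$, we write
\[
 \tau\triangleq r_1-1,\qquad K\triangleq\sum_{k=1}^d\frac1{m-r_k+1},\qquad \sigma\triangleq\sum_{t\ge1}\sqrt{\nu_t}.
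\]
The quantity \eqref{Phi} is then $\Phi=(mK-d)+2\sigma+3\tau^2$.

\subsection{Two inequalities linking different ranks}

\begin{lem}\label{lem:kraft}
Every attainable tuple satisfies $K\le n$, that is, $mK-d\le c$.
\end{lem}

\begin{proof}
Take a greedy basis for $\cL$, with increments $w_1,\dots,w_m$, and put $w_0=n$. Let $1\le t<m$. If $\dim X\le t$, then $\cL\cap(X\otimes\F^n)\subseteq\cL_t$, and so $f_{\cL_t}(X)=f_\cL(X)$. Hence the first $t$ increments of $f_{\cL_t}$ along our basis are $w_1,\dots,w_t$. For $a>t$, inequality \eqref{submod} and the choice of $u_t$ give
\[
 f_{\cL_t}(X_a)-f_{\cL_t}(X_{a-1})\le f_{\cL}(X_{t-1}+\F u_a)-f_{\cL}(X_{t-1})\le w_t .
\]
Thus $c+\nu_t\le w_1+\dots+w_t+(m-t)w_t$. As $c=w_1+\dots+w_m$, we obtain
\[
 \nu_t\le\sum_{a=t+1}^m(w_t-w_a)=\sum_{v=t}^{m-1}(m-v)(w_v-w_{v+1}).
\]
This also holds for $t=0$, since $\nu_0=mn-c$.

Define positive numbers $\omega_0,\dots,\omega_{m-1}$ by $\omega_0+\dots+\omega_v=1/(m-v)$. Then
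\[
 K=\sum_{t=0}^{m-1}\omega_t\nu_t\le\sum_{v=0}^{m-1}(w_v-w_{v+1})\le n.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:sqrt}
Every subspace $\cL\subseteq\F^{m\times n}$ of codimension $c$ satisfies $\sum_{t\ge1}\sqrt{\nu_t(\cL)}\le c$.
\end{lem}

\begin{proof}
We use induction on $m+n$. If $\nu_1(\cL)=0$, as is the case when $m=1$ or $n=1$, the sum vanishes. Otherwise, take $G$ from Corollary~\ref{cor:G} with $t=1$. Since $|G|\ge\nu_1(\cL)$, the first row or the first column of $G$ has $w\ge\sqrt{\nu_1(\cL)}$ cells. After transposing if necessary, we may assume it is the first row.

Let $\pi$ be the map that deletes the first row of a matrix, and let $\cL'=\pi(\cL)$. By Corollary~\ref{cor:G}(ii), we have $\dim(\cL\cap\ker\pi)\le n-w$. So $\cL'$ has codimension at most $c-w$ in $\F^{(m-1)\times n}$.

Deleting a row lowers the rank by at most one, which gives $\cL'_t\subseteq\pi(\cL_{t+1})$. Also $\cL\cap\ker\pi\subseteq\cL_1\subseteq\cL_{t+1}$. Hence
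\[
 \nu_t(\cL')\ge\dim\pi(\cL)-\dim\pi(\cL_{t+1})=\nu_{t+1}(\cL).
\]
By the induction hypothesis,
\[
 \sum_{t\ge1}\sqrt{\nu_t(\cL)}\le w+\sum_{t\ge1}\sqrt{\nu_t(\cL')}\le w+(c-w)=c.\qedhere
\]
\end{proof}

\begin{exmp}
Let $m$ and $n$ be large, and consider a tuple with $\nu_t=\lfloor\tau^4/t^2\rfloor$ for $1\le t\le\tau$. Then
\[
 \gamma(t,\nu_t)\le t(t+1)/2+t(\sqrt{2\nu_t}+1)\le4\tau^2 .
\]
So all the conditions of Theorem~\ref{theo:exact} hold as soon as $c\ge4\tau^2$. Lemma~\ref{lem:sqrt}, however, requires $c\ge\tau^2\ln\tau-\tau$.
\end{exmp}

\subsection{Attainability up to a constant factor}

We can now show that these two inequalities, together with Meshulam's, are the only obstructions up to a constant factor in $c$.

\begin{theo}\label{theo:tuple}
Let $\F$ be an infinite field, and let $n\ge m\ge r_1\ge\dots\ge r_d\ge1$.
\begin{enumerate}[(i)]
\item The tuple is attainable in size $m\times n$ if $mn-d\ge\Phi$. It is not attainable if $mn-d<\Phi/9$.
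\item The tuple is attainable in size $m\times n$ if $n\ge K+2\tau$. It is not attainable if $n<K$.
\end{enumerate}
\end{theo}

\begin{proof}
For an attainable tuple, Lemma~\ref{lem:kraft} gives $K\le n$ and $mK-d\le c$. Lemma~\ref{lem:sqrt} gives $\sigma\le c$, and Corollary~\ref{cor:G}(iv) gives $\tau^2\le2c$. Hence $\Phi\le c+2c+6c=9c$. This proves both negative statements.

For the positive ones, suppose that the packing procedure of Section~\ref{sec:template} fails. We show that $n<K+2\tau$ and $c<\Phi$. All cells have been cut into pieces, and fewer than $d$ components have been placed. Call an antidiagonal \emph{plain} if it is a single piece, and \emph{mixed} otherwise. The first piece of a mixed antidiagonal places the last copies of its value. Its level is not $0$, since the procedure would then have succeeded. So the first pieces of the mixed antidiagonals have distinct levels in $\{1,\dots,\tau\}$.

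Give a component $r_k$ the weight $1/(m-r_k+1)$. The components held by a plain antidiagonal $\Delta_i$ of level $t\le\tau$ have total weight
\[
 \frac{(\ell_i-t)_+}{m-t}\ \ge\ \frac{(\ell_i-\tau)_+}{m-\tau}.
\]
The right-hand side is at most $1$, and by \eqref{area} its sum over all $i$ is $n-\tau$. At most $\tau$ antidiagonals are mixed, so the placed components weigh at least $n-2\tau$. Some component was not placed, and therefore $K>n-2\tau$.

Next, we count the wasted cells. Their number is $mn$ minus the number of placed components, so it exceeds $c$. A piece that is not the first on its antidiagonal is the first of its level, and that level is less than $\tau$. Such pieces waste at most $\tau(\tau-1)/2$ cells in total. The first pieces of the antidiagonals waste at most $N_1+\dots+N_\tau$ cells, where $N_t$ counts the antidiagonals whose first piece has level at least $t$. These $N_t$ antidiagonals are of three kinds.
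\begin{enumerate}[(a)]
\item Mixed antidiagonals. There are at most $\tau-t+1$ of them.
\item Plain antidiagonals of length $m$. Each holds components greater than $t$ of total weight $1$. So there are at most $K_t\triangleq\sum_{k:\,r_k>t}1/(m-r_k+1)$ of them.
\item Plain antidiagonals of length less than $m$. As $m\le n$, each such length occurs at most twice, so at most $2\tau$ of them have length at most $\tau$. Suppose there are $h$ others. In order of length, they hold at least $1,1,2,2,\dots$ components greater than $t$, so $\nu_t\ge h^2/4$. There are thus at most $2\tau+2\sqrt{\nu_t}$ antidiagonals of this kind.
\end{enumerate}
Since $K_1+\dots+K_\tau=\sum_k(r_k-1)/(m-r_k+1)=mK-d$, we conclude that
\[
 c<\frac{\tau(\tau-1)}2+\frac{\tau(\tau+1)}2+(mK-d)+2\tau^2+2\sigma=\Phi.\qedhere
\]
\end{proof}

\begin{rem}
The gap $2\tau$ in part (ii) does not depend on the degree of the polynomial, and a term of this order cannot be avoided. Indeed, let $\F$ be algebraically closed and let all components equal $\tau+1\ge2$. Theorem~\ref{theo:exact} then requires $d\le(m-\tau)(n-\tau)$, that is, $n\ge K+\tau$.
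\end{rem}

\section{Conclusion}

We have studied how far the hierarchy of minimal ranks of \cite{GC} extends for polynomials of arbitrary degree with independent coefficients. Over an algebraically closed field, the maximum of each minimal rank is given exactly by a count of cells along antidiagonals. Over any infinite field, including the reals, three inequalities determine the codimension that a whole tuple requires within a factor of $9$.

An exact description of all attainable tuples remains open. Proposition~\ref{prop:quadratic} shows that our necessary conditions are not sufficient. A first case to settle would be the tuples $(n,s,\dots,s)$ in size $n\times n$, which over $\mathbb{C}$ leads to the largest dimension of a space of nilpotent matrices whose nonzero elements have rank at least $s$.

\end{document}
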